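# The Capacity of Left and Right Regular Sparse-Graph Codes for Almost Exact Support Recovery in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $K$-sparse, $N$-dimensional signal with a uniformly random support and bounded integer values, where $K\to\infty$ and $N/K\to\infty$. It is measured in Gaussian noise through a left and right regular graph, with an energy constraint on each edge. For every fixed left degree $l\ge2$, number $\eta$ of bins per non-zero entry, and SNR, we show that the threshold for recovering all but an arbitrarily small fraction of the support is $\eta p^*K\ln(N/K)$ measurements. The constant $p^*$ is given by a density evolution equation. Below the threshold, every regular graph fails with all bin matrices and all decoders. Above it, a new peeling decoder succeeds in time $O(K\log(N/K))$. For $K=\Theta(N^\delta)$, the same threshold governs exact recovery if an arbitrarily small fraction of extra bins is allowed.

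## I. Introduction

In [1], Vem, Janakiraman and Narayanan studied noisy support recovery with measurement matrices built on left and right regular graphs, refining the framework of Li et al. [2]. Both works aim at $O(K\log(N/K))$ measurements and decoding time, with unspecified constants. The discussion in [1] suggests that the measurement cost ought to vary with the SNR, and leaves the dependence open. The underlying question is one of capacity. Given the degrees and the SNR, how few measurements can such a design use, and what does fast decoding cost?

We answer this question for almost exact recovery, at every fixed choice of these parameters. Fast decoding costs nothing to first order. The proof has three parts.

- For any graph, the limit over all bin matrices and decoders is set by the most overloaded subset of the non-zero entries.
- Among all regular graphs, a random one asymptotically minimizes this overload, and its value can be computed.
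- A decoder that peels small pieces of each index reaches the limit. It needs neither singleton bins nor spatial coupling of the graph.

## II. System Model

We observe
$$\mathbf y=\mathbf A\mathbf x+\mathbf w,\qquad \mathbf w\sim\mathcal N(0,\sigma^2\mathbf I).$$
The support $\mathcal U$ of $\mathbf x$ is a uniformly random $K$-subset of $[N]$. The non-zero values are arbitrary elements of $\mathcal X=\{\pm1,\dots,\pm Q\}$, and $\mathbf x$ is independent of $\mathbf A$ and $\mathbf w$. Both $Q$ and the SNR $\rho=1/\sigma^2$ are fixed, while $K\to\infty$ and $N/K\to\infty$. We write
$$\Lambda=\ln(N/K),\qquad C(z)=\tfrac12\ln(1+\rho z),$$
and "w.h.p." for "with probability tending to one". The failure probability is $\mathbb P_F=\Pr(\operatorname{supp}\hat{\mathbf x}\ne\mathcal U)$. Time is counted in arithmetic operations, with random access to the stored design.

**Definition 1** (Sparse-graph design). *A design consists of a bipartite graph $\mathbf H$ between $N$ columns and $R$ bins, and a signature $\mathbf s_{v,j}\in\mathbb R^P$ with $\|\mathbf s_{v,j}\|^2\le P$ on each edge. Bin $v$ observes*
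$$\mathbf y_v=\sum_{j\sim v}x_j\mathbf s_{v,j}+\mathbf w_v,$$
*so there are $M=RP$ measurements. The design is* bounded *if $R=O(K)$, the left degrees are at most a constant $l$, and the right degrees are $O(N/K)$. It is $(l,\eta)$-*regular *if every column meets $l$ distinct bins, every bin meets $r=lN/R$ columns, and $R/K\to\eta$.*

This is the construction $\mathbf H\boxplus\mathbf S$ of [1], except that the bin matrix may change from bin to bin. In the regular case we assume that $l$ divides $R$. We put $d=l/\eta$, the limiting mean number of non-zero entries in a bin.

## III. Prior Work

The decoders of [1] and [2] find a bin that holds a single non-zero entry, identify that entry and subtract it. We use the following result as a clean-up step.

**Theorem 2** ([2, Theorem 2]). *Let $K'=O(N^\delta)$ with $0<\delta<1$, and fix the SNR and a finite integer alphabet. There is a random design with entries in $\{0,\pm1\}$, constant left degree and $O(K')$ bins of $O(\log N)$ rows, from which any given signal with at most $K'$ non-zero entries is recovered exactly w.h.p. in time $O(K'\log N)$.*

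Information-theoretic limits for matrices with independent entries appear in [3]–[5], and [4] develops the analogy with multiple access. These results do not optimize over graphs of fixed left degree. Coded compressed sensing [6] splits an index into pieces, and [7] shows that a dense version reaches the multiple-access capacity under optimal inner decoding. Spatial coupling of the graph [8] raises the threshold of singleton peeling to the orientability threshold [9].

Several of our tools have earlier sources. The staggered layers of Section IV draw on rate splitting [10], coupled codes for multiple access [11], [12], and sliding-window superposition [13]. Lemma 10 adapts the load-balancing method of Hajek [14] and Anantharam and Salez [15] (see [16] for hypergraphs) to bins whose capacity grows with their load. Lemma 11 is an interpolation in the tradition of [17], with a correlation inequality in place of the usual convexity.

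## IV. Proposed Construction

The constants $W\ge2$, $L$, $m$, $B$, $D_0$, $t_0$ and $I_0$ below are chosen in the proof of Lemma 9.

**Graph.** Take a *base graph* $\mathbf H_0$ between the $R$ bins and $N_0=\Theta(K\sqrt\Lambda)$ *groups*, with left degrees at most $l$ and right degrees at most $r_0=O(\sqrt\Lambda)$. Replace each group by $\lfloor N/N_0\rfloor$ columns that all meet the bins of that group. The fewer than $N_0=o(N)$ remaining columns get zero signatures.

For a regular design, take $\mathbf H_0$ regular with $r_0=\lceil\sqrt\Lambda\rceil$ and $N_0=r_0R/l$. The number of remaining columns is then a multiple of $R/l$, so they can be attached in a way that keeps $\mathbf H$ regular.

**Header.** Each bin reserves one row for each adjacent group. Every column of that group has the entry $\Lambda^{1/4}$ in this row.

**Payload.** Write the position of a column within its group with $\lceil\Lambda/\ln2\rceil$ bits. Encode these with a systematic expander code [18]. For any rate below one, such a code corrects some fraction $\theta_0>0$ of errors in linear time. Cut the codeword into $\Theta(\Lambda)$ *streams*, each made of $L$ *chunks* of $B$ bits.

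In each bin, a stream occupies its own $L+W-1$ blocks of $m$ rows. Chunk $i$ selects one of $2^B$ codewords, supported on blocks $i,\dots,i+W-1$ of every bin of the group. All codeword entries are independent $\mathcal N(0,1/W)$, with separate codebooks for each group, stream and chunk position. The payload is the sum of the selected codewords.

For example, with $L=4$ and $W=3$ the chunks (rows) cover the blocks (columns) as follows:
$$\begin{bmatrix}1&1&1&0&0&0\\0&1&1&1&0&0\\0&0&1&1&1&0\\0&0&0&1&1&1\end{bmatrix}.$$
Any signature whose squared norm exceeds $P$ is replaced by zero.

**Decoder.** For each group, divide one of its header rows by $\Lambda^{1/4}$ and round to $\mathcal X\cup\{0\}$. A group $u$ with a non-zero result $x_u$ is a *user*. Stop if there are more than $2K$ users. A user is *heavy* if one of its bins holds more than $D_0$ users.

Let $\tau_u$, initially zero, be the number of chunks of $u$ that have been peeled in each stream. The power that remains in block $b$ of bin $v$ is
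$$Z_{v,b}=\frac1W\sum_{u\sim v}x_u^2\,\bigl|\{i:\tau_u<i\le L,\ i\le b<i+W\}\bigr|.$$
If $\tau_u<L$, the information available about the next chunk of $u$ is $mI_u$, where
$$I_u=\sum_{v\sim u}\ \sum_{b=\tau_u+1}^{\tau_u+W}\bigl[C(Z_{v,b})-C(Z_{v,b}-x_u^2/W)\bigr].\tag{1}$$

In each round, every unfinished user that is not heavy and has $I_u\ge I_0$ advances. Its next chunk is decoded in every stream by maximum likelihood, treating all other remaining chunks as Gaussian noise, and is then subtracted. After $t_0$ rounds, we decode the expander code of each user with $\tau_u=L$ and output the resulting column with value $x_u$.

## V. Sharp Bounds

For $p>0$ put $f(k)=pC(k)$. This is the information, in units of $\Lambda$, that a bin of $p\Lambda$ rows can carry about $k$ users. For $\mathbf q=(q_1,\dots,q_D)$ and $i\in\{0,1\}$, let
$$G_i(\mathbf q)=\max_{I\subseteq[D]}\Bigl\{\sum_{u\in I}q_u-f(|I|+i)\Bigr\},\qquad \Gamma=G_0-G_1 .$$

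**Definition 3** (Threshold). *Given a law $\nu$ on $[0,f(1)]$, draw $D\sim\mathrm{Poisson}(d)$ and put $q_u=1-X_{u,1}-\dots-X_{u,l-1}$ for $u\le D$. Here and in (2), all the $X$'s are independent with law $\nu$. Call $\nu$ a fixed point if $\Gamma(\mathbf q)$ has law $\nu$. Define*
$$\mathcal B(\nu)=\mathbb E\,G_0(\mathbf q)-d\Bigl(1-\frac1l\Bigr)\mathbb E(1-X_1-\dots-X_l)_+ .\tag{2}$$
*Let $\Phi(p)$ be the maximum of $\mathcal B$ over the fixed points, and let*
$$p^*=p^*(l,\eta,\rho)=\inf\{p:\Phi(p)=0\}.$$

One may read $X$ as the information that a bin can offer a user, and $q$ as what a user still needs from a bin. Lemma 10 shows that the maximum exists and that $\Phi$ is non-negative and non-increasing. Proposition 6 shows that $0<p^*<\infty$.

**Theorem 4** (Capacity of regular designs). *Fix $l\ge2$ and $\eta>0$ in the model of Section II.*

*(a) Let $p<p^*$, so that $\Phi(p)>0$. For every $(l,\eta)$-regular design with $P\le p\Lambda$ and every decoder, w.h.p.*
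$$|\operatorname{supp}\hat{\mathbf x}\,\triangle\,\mathcal U|\ge(\eta\Phi(p)-o(1))K,$$
*even if all non-zero values are known to equal 1.*

*(b) Let $p>p^*$ and $\gamma>0$. Section IV gives an $(l,\eta)$-regular design with $P\le p\Lambda$ whose decoder runs in time $O(K\log(N/K))$ and satisfies $\|\hat{\mathbf x}-\mathbf x\|_0\le\gamma K$ w.h.p.*

The constant in the running time depends on $p,\gamma,l,\eta,\rho$ and $Q$. We have not tried to make it practical.

*Proof:* Section VI defines the excess $\Delta_p$ of a pruned graph. By Lemma 11, every regular graph has $\mathbb E\Delta_p\ge R\Phi(p)-o(K)$. Lemma 8 then gives (a).

For (b), take $p^*<p_1<p$. Split the bins into $l$ equal layers, and let each layer partition the groups independently and uniformly into sets of size $r_0$. The pruned graph of this ensemble converges locally to the Poisson tree of Section VI. By Lemma 10, some member $\mathbf H_0$ therefore has $\mathbb E\Delta_{p_1}=o(K)$. Lemma 9 completes the proof. ■

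**Corollary 5** (Exact recovery with a few extra bins). *Let $K=\Theta(N^\delta)$ with $0<\delta<1$. Allow an $(l,\eta)$-regular design with $P\le p\Lambda$ to have $\epsilon K$ extra bins, of which each column meets at most $l_0$.*

*(a) If $p<p^*$, then for every $l_0$ there is an $\epsilon>0$ for which all such designs and all decoders have $\mathbb P_F\to1$ on signals with values 1.*

*(b) If $p>p^*$, there is an $l_0$ such that, for every $\epsilon>0$, some such design has $\mathbb P_F\to0$ with decoding time $O(K\log(N/K))$.*

*Proof:* Part (a) is proved after Lemma 8. For (b), append an independent design from Theorem 2 with $K'=\gamma K$, and use it to recover $\mathbf x-\hat{\mathbf x}$. Cutting its bins into bins of length $P$ gives $O(\gamma K)$ bins and a left degree that does not depend on $\gamma$. Now take $\gamma$ small. ■

### A. Minimum SNR required

**Proposition 6.** *The threshold $p^*$ is finite, and with $D\sim\mathrm{Poisson}(d)$,*
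$$p^*\ge\max\Bigl\{\frac1{(l-1)C(1)},\ \frac1{\eta\,\mathbb EC(D)}\Bigr\},\qquad \lim_{\rho\to0}\rho\,p^*=\frac2{l-1}.$$
*If $l\ge3$ and $\eta>1/c_l$, where $c_l$ is the orientability threshold of random $l$-uniform hypergraphs [19], then $p^*\le1/C(1)$.*

A column has an energy budget of $lP$ and carries $\Lambda/\ln2$ bits. At the threshold, this corresponds to $E_b/N_0=\frac12l\rho p^*\ln2$. By Proposition 6, the infimum over $\rho$ is exactly $\frac l{l-1}\ln2$. For the degree $l=4$ simulated in [1], this is $1.25$ dB above the Shannon limit.

### B. SNR versus measurements

Singleton peeling on the random regular ensemble needs $\eta>\eta^{\rm BP}$, however long the bins and however high the SNR. Theorem 4 applies to every $\eta>0$, and it gives the trade-off $M\sim\eta\,p^*(l,\eta,\rho)K\Lambda$.

As an illustration, take $p$ just above $1/C(1)$, so that a bin is barely long enough to identify a singleton. Proposition 6 then gives the following comparison at every SNR. The numerical thresholds are taken from [9].

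| $l$ | Singleton peeling needs $\eta$ above | Section IV succeeds for $\eta$ above |
|---|---|---|
| 3 | 1.22 | 1.09 |
| 4 | 1.29 | 1.024 |

## VI. Proofs

The *pruned graph* keeps $K$ uniformly chosen left nodes. We call these users and view them as hyperedges on the bins.

**Definition 7** (Excess). *For a set $T$ of users, let $\deg_T(v)$ be the number of them in bin $v$. The excess of a hypergraph is*
$$\Delta=\Delta_p=\max_T\Bigl\{|T|-\sum_vf(\deg_T(v))\Bigr\}\ge0 .$$

Adding a user raises $\Delta$ by an amount in $[0,1]$. By Azuma's inequality, the excess of the pruned graph is therefore $\mathbb E\Delta+o(K)$ w.h.p.

**Lemma 8** (Converse for any graph). *For any bounded design with $P\le p\Lambda$, any decoder, and non-zero values equal to 1, w.h.p. $|\operatorname{supp}\hat{\mathbf x}\,\triangle\,\mathcal U|\ge\mathbb E\Delta_p-o(K)$.*

*Proof:* Adding zero rows, we may assume that $P=\lfloor p\Lambda\rfloor\to\infty$. Let $T\subseteq\mathcal U$ attain the excess. Put $k_v=\deg_T(v)$ and $\boldsymbol\mu_v=\sum_{j\in T,\,j\sim v}\mathbf s_{v,j}$. The *label* of $\mathcal U$ is $\ell=(\mathcal U\setminus T,(k_v)_v)$.

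The signatures in a bin may be correlated, so we first remove their common directions. Let $h=\lceil\sqrt P\rceil$. The average of $\mathbf s_{v,j}\mathbf s_{v,j}^{\mathsf T}$ over $j\sim v$ has trace at most $P$. Let $\Pi_v$ project away from its top $h$ eigenvectors. The squares of the remaining eigenvalues sum to at most $P^2/h$, and this sum equals the average of $\langle\Pi_v\mathbf s_{v,j},\Pi_v\mathbf s_{v,j'}\rangle^2$ over all pairs. Hence
$$E_v=\sum_{\substack{j\ne j'\in\mathcal U\\ j,j'\sim v}}|\langle\Pi_v\mathbf s_{v,j},\Pi_v\mathbf s_{v,j'}\rangle|$$
has mean $O(P/\sqrt h)$. Moreover $\|\Pi_v\boldsymbol\mu_v\|^2\le k_vP+E_v$.

Let $g_\ell$ be the Gaussian density centered at the contribution of $\mathcal U\setminus T$, with independent bins. In bin $v$, its variance is $\sigma^2(1+\rho k_v)$ on the range of $\Pi_v$ and $\sigma^2P$ on the other $h$ directions. It depends only on the label. Bin $v$ contributes to $\ln[p(\mathbf y|\mathcal U)/g_\ell(\mathbf y)]$ the amount
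$$(P-h)C(k_v)+\frac h2\ln P+\frac{\rho\|\Pi_v(\boldsymbol\mu_v+\mathbf w_v)\|^2}{2(1+\rho k_v)}+\frac{\rho\|(\mathbf I-\Pi_v)(\boldsymbol\mu_v+\mathbf w_v)\|^2}{2P}-\frac{\rho\|\mathbf w_v\|^2}2 .$$
This is at most $PC(k_v)$ plus
$$\frac h2\ln P+\rho E_v+\rho|\langle\Pi_v\boldsymbol\mu_v,\mathbf w_v\rangle|+\bigl|\rho\|\mathbf w_v\|^2-P\bigr|+\frac{\rho\|\boldsymbol\mu_v+\mathbf w_v\|^2}{2P},$$
a non-negative quantity with mean $O(P^{3/4})$. By Markov's inequality and the concentration of $\Delta$, w.h.p.
$$p(\mathbf y|\mathcal U)\le g_\ell(\mathbf y)\,e^{(|T|-\mathbb E\Delta)\Lambda+o(K\Lambda)}.\tag{3}$$

We now count, using $\sum_i\binom Nie^{-i\Lambda}\le e^K$. There are $e^{O(K)}$ possible vectors $(k_v)$, so $\sum_\ell e^{|T|\Lambda}\le e^{K\Lambda+O(K)}$. At most $e^{n\Lambda+K}$ supports lie within distance $n$ of a given output. Each support has probability at most $e^{-K\Lambda}$.

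Multiplying these bounds and integrating each $g_\ell$, the probability that (3) holds and the output is within distance $n$ of $\mathcal U$ is at most
$$\exp\{(n-\mathbb E\Delta)\Lambda+o(K\Lambda)\}.$$
This vanishes for $n=\mathbb E\Delta-\gamma K$ and every fixed $\gamma>0$. ■

*Proof of Corollary 5(a):* Choose $T$ from the regular part, and add to the label the values $k_v$ of the extra bins. An extra bin has $\|\boldsymbol\mu_v\|^2\le k_v^2P$, so we give $g_\ell$ variance $\sigma^2(1+\rho k_v^2)$ in all of its directions. By concavity, the exponent in (3) grows by at most
$$P\sum_{v\text{ extra}}\ln(1+\sqrt\rho\,k_v)+o(K\Lambda)\le\epsilon KP\ln(1+l_0\sqrt\rho/\epsilon)+o(K\Lambda).$$
For small $\epsilon$ this is below $\frac12\eta\Phi(p)K\Lambda$. The same count, together with Lemma 11, gives $\mathbb P_F\to1$. ■

**Lemma 9** (Peeling). *Suppose that the pruned graph of $\mathbf H_0$ has $\mathbb E\Delta_{p_1}=o(K)$. For any $p>p_1$ and $\gamma>0$, the constants of Section IV can be chosen so that $P\le p\Lambda$, the decoding time is $O(K\Lambda)$, and $\|\hat{\mathbf x}-\mathbf x\|_0\le\gamma K+o(K)$ w.h.p.*

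*Proof:* Take $p_1<p_2<p_3<p$ and set
$$I_0=\frac1{p_2},\qquad \xi=\frac13\Bigl(\frac1{p_1}-\frac1{p_2}\Bigr),\qquad I_{\max}=\frac{l\rho Q^2}2,\qquad B=\Bigl\lfloor\frac m{p_3\ln2}\Bigr\rfloor .$$
Choose $W\ge I_{\max}/\xi$. Then choose $L$ so large, and the rate of the expander code so close to one, that $P\le p\Lambda$ for every large $m$ once $\Lambda$ is large.

We first study an ideal system. Its users are the groups that contain exactly one non-zero entry. No other entries are present, no signature is zeroed, and the decoder knows the users and their values. The users form a uniformly random set of $K-o(K)$ groups. Hence w.h.p.
$$\sum_vC(\deg_T(v))\ge|T|/p_1-o(K)\quad\text{for all }T.\tag{4}$$

*Progress.* Let $T$ be the set of unfinished users in some round. Define
$$\bar Z_{v,b}=\sum_{u\in T,\,u\sim v}x_u^2\min\{1,(b-\tau_u)_+/W\}\ \ge\ Z_{v,b}.$$
As $b$ increases, the term of $u$ grows by $x_u^2/W$ on exactly the blocks in (1). By concavity of $C$,
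$$\sum_{u\in T}I_u\ge\sum_v\sum_b(\bar Z_{v,b}-\bar Z_{v,b-1})\,C'(\bar Z_{v,b}).$$
The inner sum is a Riemann sum of the decreasing function $C'\le\rho/2$. It runs from $0$ to at least $\deg_T(v)$, in steps of at most $Q^2\deg_T(v)/W$. Therefore, *whatever the values $\tau_u$ are*,
$$\sum_{u\in T}I_u\ge\sum_vC(\deg_T(v))-I_{\max}|T|/W.\tag{5}$$

Suppose that $|T|\ge\gamma K$. Then (4) and (5) give $\sum_{u\in T}I_u\ge(I_0+\xi)|T|$. Since $I_u\le I_{\max}$, at least $\xi\gamma K/I_{\max}$ users have $I_u\ge I_0$.

The number of heavy users is at most $2\sum_v(\deg(v)-D_0/2)_+$. This sum has mean $O(K/D_0)$ and concentrates by Azuma's inequality. For large $D_0$, at least $\xi\gamma K/(2I_{\max})$ users therefore advance in the round. There are at most $LK$ advances in total. So fewer than $\gamma K$ users are unfinished after $t_0=\lceil2LI_{\max}/(\xi\gamma)\rceil+1$ rounds.

*Errors.* Condition on $\mathbf x$. This fixes the schedule, which does not depend on the codebooks or the noise. Consider a scheduled chunk, with the true codewords of all previously peeled chunks subtracted. It is a random Gaussian codeword in independent Gaussian noise. Its information density has mean $mI_u\ge m/p_2$ and variance at most $lWm$, while $B\ln2\le m/p_3$. By the random coding bound and Chebyshev's inequality, its error probability is at most some $\beta(m)$ that tends to zero with $m$.

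Heavy users never advance. So the decisions for one user depend on those for at most $(1+lD_0)^{t_0}$ users. Choose $m$ so that $L(1+lD_0)^{t_0}\beta(m)\le\theta_0/2$. Each stream of a finished user is then wrong with probability at most $\theta_0/2$, independently across streams. The expander code corrects these errors with probability $1-o(1)$. Thus w.h.p. only $o(K)$ finished users are wrong.

*The actual system.* Call a group bad if it holds two or more non-zero entries, its header is misread, or its non-zero entry has a zeroed signature. The first two kinds number $O(K^2/N_0)+N_0e^{-\Omega(\sqrt\Lambda)}=o(K)$ in expectation. The third kind numbers $o(K)$ by the law of large numbers, since a stream has mean energy $Lm$ on $(L+W-1)m$ rows. Also, only $o(K)$ non-zero entries share a group or lie outside the groups.

Bin degrees have bounded second moments. By Cauchy–Schwarz, w.h.p. only $o(K)$ users share a bin with a bad group. In each round, the set of users on which the actual and ideal decoders may differ grows by a factor of at most $1+lD_0$. After $t_0$ rounds its size is still $o(K)$.

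Finally, the headers take time $O(N_0)$. Each stream takes time $O(K)$, and each expander codeword takes time $O(\Lambda)$. ■

It remains to evaluate the excess. The *Poisson tree* has a root bin $o$. Every bin has $\mathrm{Poisson}(d)$ child users, and every user has $l-1$ child bins. For a function $F$ of the tree, Mecke's formula reads
$$\mathbb E\sum_{e\sim o}F(o,e)=d\;\mathbb EF(o,e).\tag{6}$$
On the right, $e$ is a user whose $l$ bins, $o$ among them, are the roots of independent Poisson trees. These $l$ bins are exchangeable.

**Lemma 10** (Excess of tree-like graphs). *Consider random $l$-uniform hypergraphs on $R\to\infty$ bins. Suppose that the neighborhood of a uniform bin converges in law to the Poisson tree, and that its degree has a bounded second moment. Then $\mathbb E\Delta_p/R\to\Phi(p)$, and the maximum in Definition 3 is attained.*

*Proof:* **Step 1: a local allocation.** Fix $\epsilon\in(0,1)$. Given numbers $z_e$ on the users, sort the users of bin $v$ by increasing $z_e+\epsilon U_e$, with independent $U_e$ uniform on $[0,1]$. Let $a_{v,e}(\mathbf z)$ be the mean of $f(k)-f(k-1)$, where $k$ is the rank of $e$. By concavity, every set $I$ of users of $v$ satisfies
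$$\sum_{e\in I}a_{v,e}\le f(|I|).\tag{7}$$
Equality holds if the values $z_e$ on $I$ lie at least $\epsilon$ below all the others in the bin.

The function $a_{v,e}$ is non-decreasing in $z_u$ for $u\ne e$. It is non-increasing and $f(1)/\epsilon$-Lipschitz in $z_e$, and it is unchanged by a common shift. With $\lambda=lf(1)/\epsilon$, the map
$$z_e\mapsto\frac{\lambda z_e+\sum_{v\sim e}a_{v,e}(\mathbf z)}{1+\lambda}$$
is therefore monotone, and it turns a shift by $c$ into a shift by $c\lambda/(1+\lambda)$. So it is a contraction in the supremum norm. On any locally finite hypergraph, the equations
$$z_e=\sum_{v\sim e}a_{v,e}(\mathbf z)\tag{8}$$
thus have a unique bounded solution. Iterating the map shows that $z_e$ is a uniform limit of functions of finite neighborhoods of $e$.

**Step 2: the limit exists.** On a finite hypergraph, (7) and (8) give $\Delta\le\sum_e(1-z_e)_+$. Call a bin *$t$-critical* if one of its users has $|z_e-t|\le\epsilon$. The set $T_t=\{e:z_e<t\}$ gives equality in (7) at every other bin, so
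$$t|T_t|-\sum_vf(\deg_{T_t}(v))\ge\sum_e(t-z_e)_+-f(1)\sum_{v\ t\text{-critical}}\deg(v).$$
A bin is $t$-critical for a set of $t$ of measure at most $2\epsilon\deg(v)$. Averaging over $t\in[1,1+\sqrt\epsilon]$ gives
$$0\le\sum_e(1-z_e)_+-\Delta\le O(\sqrt\epsilon)\sum_v\deg(v)^2 .$$
Put $\Phi_\epsilon=\frac dl\mathbb E(1-z_e)_+$, computed on the tree. By local convergence, all limit points of $\mathbb E\Delta/R$ lie within $O(\sqrt\epsilon)$ of $\Phi_\epsilon$. Hence $\mathbb E\Delta/R$ converges to $\Phi_0:=\lim_{\epsilon\to0}\Phi_\epsilon$.

**Step 3: an identity.** Let $\mathcal B_t$ be (2) with the demand 1 replaced by $t$, both in $\mathbf q$ and in the last expectation. Suppose that each bin $v$ of a user $e$ sends it a message $X_{v\to e}$. Assume that on the right side of (6), the $l$ trees with their messages are i.i.d., with message law $\nu$. For $e\sim o$ put
$$q_e=t-\sum_{v\sim e,\,v\ne o}X_{v\to e},\qquad T=\Bigl\{e\sim o:\sum_{v\sim e}X_{v\to e}<t\Bigr\}.$$
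By (6) and exchangeability,
$$\mathbb E\sum_{e\in T}q_e=d\Bigl(1-\frac1l\Bigr)\mathbb E\Bigl(t-\sum_{i\le l}X_i\Bigr)_++\frac tl\,\mathbb E|T|.$$
Consequently
$$\mathcal B_t(\nu)\ge\mathbb E\bigl[t|T|/l-f(|T|)\bigr],\tag{9}$$
with equality if $T$ always attains $G_0(\mathbf q)$.

**Step 4: every fixed point has $\mathcal B(\nu)\le\Phi_0$.** By Kolmogorov extension, the tree carries upward messages of law $\nu$ that obey the recursion of Definition 3. Put $X_{o\to e}=\Gamma((q_u)_{u\ne e})$ and $t=1$. Then $e\in T$ exactly when every maximizer in $G_0(\mathbf q)$ contains $e$. By concavity of $f$, the maximizers are closed under intersection. So $T$ is a maximizer and (9) is an equality.

By (6)–(8), $\mathbb Ef(|T|)\ge\frac dl\mathbb E[z_e\mathbf 1_{e\in T}]$. Thus
$$\mathcal B(\nu)\le\tfrac dl\,\mathbb E[(1-z_e)\mathbf 1_{e\in T}]\le\Phi_\epsilon\quad\text{for every }\epsilon .$$

**Step 5: some fixed point has $\mathcal B(\nu)\ge\Phi_0$.** Hold $z_e$ at $t$ and solve (8) for the users beyond bin $v$. Call the resulting value of $a_{v,e}$ the response $A_{v\to e}(t)$. By the monotonicity and shift properties in Step 1, raising $t$ by $c$ raises each other coordinate by at most $c$. Hence $A_{v\to e}$ is non-increasing.

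For each of the $D$ other users $u$ of $v$, put
$$q_u(t)=t-\sum_{v'\sim u,\,v'\ne v}A_{v'\to u}(t).$$
This function is increasing. By uniqueness in (8), $a_{v,u}=q_u(z_u)$. We claim that
$$|A_{v\to e}(t)-\Gamma(\mathbf q(t))|\le2\sum_u\bigl[q_u(t+D\epsilon)-q_u(t-D\epsilon)\bigr].\tag{10}$$

Let $J$ be the set of users $u\ne e$ of $v$ whose values are linked to $z_e=t$ by a chain of gaps of size at most $\epsilon$. Let $J_-$ be the set of remaining users with $z_u<t$. Both $J_-$ and $J_-\cup J\cup\{e\}$ give equality in (7). Put $q'_u=a_{v,u}$ on $J$ and $q'_u=q_u(t)$ elsewhere. Then $q'_u-a_{v,u}$ is non-negative on $J_-$, zero on $J$, and non-positive elsewhere. With $\Sigma=\sum_{u\in J_-}(q'_u-a_{v,u})$, (7) gives
$$G_0(\mathbf q')=\Sigma,\qquad G_1(\mathbf q')=\Sigma-a_{v,e},$$
where the maxima are attained at $J_-$ and $J_-\cup J$. Thus $A_{v\to e}(t)=\Gamma(\mathbf q')$. Each $G_i$ is 1-Lipschitz in $\ell_1$, and $|z_u-t|\le D\epsilon$ on $J$. This proves (10).

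The responses are monotone and bounded, so the mean of the right side of (10) has integral $O(\epsilon)$ over $t\in[1,2]$.

Now apply Step 3 to the messages $A_{v\to e}(t)$, whose law we call $\nu_{\epsilon,t}$. On the whole tree $z_e=\sum_vA_{v\to e}(z_e)$, so $T=\{e\sim o:z_e<t\}$. For $t\ge1$, (9) and the argument of Step 2 give
$$\mathcal B_t(\nu_{\epsilon,t})\ge\Phi_\epsilon-f(1)\,\mathbb E[\deg(o)\,\mathbf 1\{o\text{ is }t\text{-critical}\}].$$
The last term also has integral $O(\epsilon)$. Choose $t_\epsilon\in[1,1+\sqrt\epsilon]$ at which both errors are $O(\sqrt\epsilon)$. Let $\nu$ be a weak limit point of $\nu_{\epsilon,t_\epsilon}$ as $\epsilon\to0$. The recursion and $\mathcal B_t$ are continuous in $(t,\nu)$. So $\nu$ is a fixed point with $\mathcal B(\nu)\ge\Phi_0$. ■

The next lemma removes the assumption that the graph is locally a tree.

**Lemma 11** (No regular graph does better). *The pruned graph of every $(l,\eta)$-regular graph satisfies $\mathbb E\Delta_p\ge R\,\Phi(p)-o(K)$.*

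*Proof:* Take each column independently a $\mathrm{Poisson}(d/r)$ number of times. This hypergraph can be coupled to the pruned graph so that the two differ in $o(K)$ users on average. It suffices to prove $\mathbb E\Delta\ge R\Phi(p)$ for it, with $\mathbf H$ held fixed.

**Prices.** Give each user a demand $q_u\in[0,1]$. Ordinary users have demand 1, and demand 0 is equivalent to absence. For a vector $\mathbf k$ of non-negative integer extra loads, put
$$\Delta(\mathcal G,\mathbf k)=\max_T\Bigl\{\sum_{u\in T}q_u-\sum_vf(\deg_T(v)+k_v)\Bigr\},$$
$$X_v(\mathcal G,\mathbf k)=\Delta(\mathcal G,\mathbf k)-\Delta(\mathcal G,\mathbf k+\mathbf 1_v)\in[0,f(1)].$$

The price $X_v$ is non-increasing in the demands and in $\mathbf k$. To see this, let $\mathcal G\le\mathcal G'$ and $\mathbf k\le\mathbf k'$. Take maximizers $T$ for $(\mathcal G,\mathbf k+\mathbf 1_v)$ and $T'$ for $(\mathcal G',\mathbf k')$. Use $T\cap T'$ for $(\mathcal G,\mathbf k)$ and $T\cup T'$ for $(\mathcal G',\mathbf k'+\mathbf 1_v)$. The total demand does not fall. In each bin the two loads keep their sum and move apart, so by concavity the total cost does not rise.

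Adding a user with demand $q$ and bins $v_1,\dots,v_l$ raises $\Delta(\mathcal G)$ by
$$\Bigl(q-\sum_iX_{v_i}(\mathcal G,\mathbf 1_{v_1}+\dots+\mathbf 1_{v_{i-1}})\Bigr)_+ .\tag{11}$$
A *pin* is a user with a single bin $v$. It raises $\Delta(\mathcal G,\mathbf k)$ by $(q-X_v(\mathcal G,\mathbf k))_+$.

**Interpolation.** Replace each bin $v$ by $n$ copies $(v,c)$. A *straight* user of column $j$ picks one uniform copy index for all of its bins. A *crossed* user picks an independent index for each bin. Let $\mathcal G(\alpha,\theta)$ contain, independently,

- straight users of each column at Poisson rate $(1-\alpha)nd/r$,
- crossed users of each column at rate $\alpha nd/r$,
- pins of demand 1 at rate $\theta$ on each copy of each bin.

Put $\varphi(\alpha,\theta)=\mathbb E\Delta(\mathcal G(\alpha,\theta))/n$. Then $\varphi(0,0)$ is the quantity to be bounded. Every bin of $\mathbf H$ has degree $r$, so $\mathcal G(1,0)$ converges locally to the Poisson tree as $n\to\infty$. By Lemma 10, $\varphi(1,0)\to R\Phi(p)$.

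We have $\partial_\alpha\varphi=g_{\rm cr}-g_{\rm st}$. Here $g_{\rm cr}$ and $g_{\rm st}$ are $d/r$ times the sum over columns of the mean gain (11) from a crossed or a straight user, respectively. Both lie in $[0,dN/r]$. We claim that for fixed $\epsilon>0$, uniformly in $\alpha,\theta\in[0,1]$,
$$g_{\rm cr}(\alpha,\theta)\le g_{\rm st}(\alpha,\theta+\epsilon)+o(1)\qquad(n\to\infty).\tag{12}$$

Write $\mathcal G=\mathcal G(\alpha,\theta)$ and $\mathcal G^+=\mathcal G(\alpha,\theta+\epsilon)$. Let $Y_v$ have the law of $X_{(v,c)}(\mathcal G^+,\mathbf 0)$, which does not depend on $c$. Take the $Y_v$ independent of each other and of everything else. For each column $j$, we compare both gains with $\mathbb E(1-\sum_{v\sim j}Y_v)_+$.

**Straight users.** By monotonicity, the gain in $\mathcal G^+$ is at least $(1-\sum_{v\sim j}X_{(v,c)}(\mathcal G^+,\mathbf 0))_+$. These prices are non-increasing functions of independent Poisson counts. For $X,X',q\ge0$,
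$$(q-X-X')_+=\int_0^q\mathbf 1\{X<s\}\,\mathbf 1\{X'<q-s\}\,ds .$$
By Harris's inequality [20], replacing the prices one at a time by independent copies cannot increase the mean. So the mean gain is at least $\mathbb E(1-\sum_{v\sim j}Y_v)_+$.

**Crossed users.** Fix $v$ and $q\in[0,1]$. Let $\Pi$ consist of new pins of demand $q$, at rate $\epsilon$ on each copy of $v$. Each new pin gains at least as much as it would if added first. So for every $\mathbf k$ with total at most $l$,
$$\epsilon\sum_c\bigl(q-X_{(v,c)}(\mathcal G,\mathbf k)\bigr)_+\le\mathbb E_\Pi\Delta(\mathcal G+\Pi)-\Delta(\mathcal G)+lf(1).$$
The right side changes by at most 1 when a user is added to $\mathcal G$. By the Poincaré inequality for Poisson variables, its variance is $O(n)$. Its mean is at most $\epsilon n\,\mathbb E(q-Y_v)_++lf(1)$. This follows by differentiating in the rate of $\Pi$, since $\mathcal G+\Pi$ is dominated by $\mathcal G^+$. Therefore
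$$\frac1n\sum_c\bigl(q-X_{(v,c)}(\mathcal G,\mathbf k)\bigr)_+\le\mathbb E(q-Y_v)_++\zeta(\mathcal G),\tag{13}$$
where $\zeta\ge0$ and $\mathbb E\zeta\to0$. Both functions of $q$ in (13) are 1-Lipschitz and vanish for $q\le0$. Using a finite grid, one $\zeta$ thus serves for all $q\le1$, all $v$ and all such $\mathbf k$.

In (11), the copy index of the $i$th bin is independent of $\mathcal G$ and of the earlier indices. Apply (13) to the last term of the sum, then to the preceding term, and so on. The mean gain is at most $\mathbb E(1-\sum_{v\sim j}Y_v)_++l\,\mathbb E\zeta$. This proves (12).

**Conclusion.** Take $\epsilon=h^{-2}$ for an integer $h$, and average (12) over $\theta=0,\epsilon,\dots,(h-1)\epsilon$. The terms $g_{\rm st}$ telescope, so the average of $\partial_\alpha\varphi$ is at most $dN/(rh)+o(1)$. Also $0\le\varphi(\alpha,\theta)-\varphi(\alpha,0)\le R/h$ for these $\theta$. Integrating over $\alpha$ gives
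$$\varphi(1,0)\le\varphi(0,0)+(dN/r+R)/h+o(1).$$
Let $n\to\infty$ and then $h\to\infty$. ■

*Proof of Proposition 6:* Apply Lemma 10 to the hypergraph with $\mathrm{Poisson}(dR/l)$ users on independent uniform $l$-sets of bins.

Taking $T$ to be all users gives $\Phi(p)\ge1/\eta-p\,\mathbb EC(D)$. Next, a component formed by $k$ users that share exactly one bin has excess at least $k-k(l-1)f(1)-f(k)$. If $(l-1)f(1)<1$, this is positive for large $k$, and such components have positive density. This proves both lower bounds.

For the upper bound, the number of users that meet a given set of $u$ bins at least twice is Poisson with mean at most $dlu^2/R$. For a large constant $\kappa=\kappa(l,d)$,
$$\sum_{u=1}^R\Bigl(\frac{eR}u\Bigr)^u\Bigl(\frac{edlu}{\kappa R}\Bigr)^{\kappa u}\to0 .$$
So w.h.p. every set of $u$ bins is met twice by at most $\kappa u$ users.

Fix $k>\kappa l$ and any $T$. At most $l|T|/k$ bins have $\deg_T(v)>k$. Hence all but $\kappa l|T|/k$ users of $T$ have at least $l-1$ bins with $\deg_T(v)\le k$. By concavity,
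$$\sum_vC(\deg_T(v))\ge\frac{C(k)}k(l-1)\Bigl(1-\frac{\kappa l}k\Bigr)|T| .$$
Thus $p^*\le k/[(l-1)(1-\kappa l/k)C(k)]<\infty$. Letting $\rho\to0$ and then $k\to\infty$ matches the first lower bound.

Finally, if $l\ge3$ and $1/\eta<c_l$, then w.h.p. every user can be assigned a distinct bin of its own [19]. Every $T$ then meets at least $|T|$ bins, so $\Delta=0$ whenever $f(1)\ge1$. ■

## VII. Extensions

Lemmas 8 and 9 do not use regularity. So fast decoding costs nothing for irregular graphs either, provided that the graph may be resampled.

**Corollary 12.** *Suppose that a bounded design with $R$ bins, left degrees at most $l$ and $P\le p_1\Lambda$ has some decoder that makes $o(K)$ support errors w.h.p. on signals with values 1. Then for all $p>p_1$ and $\gamma>0$ there is a bounded design with the same $R$ and $l$, and with $P\le p\Lambda$, that is decoded in time $O(K\log(N/K))$ with at most $\gamma K$ errors w.h.p.*

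*Proof:* By Lemma 8, $\mathbb E\Delta_{p_1}=o(K)$. Sample $\lceil K\sqrt\Lambda\rceil$ columns uniformly without replacement. A uniform $K$-subset of the sample is a uniform $K$-subset of $[N]$, so the mean excess is unchanged.

Discard the sampled columns that meet a bin whose degree in the sample exceeds $c\sqrt\Lambda$, where $c$ is a large constant. By Chebyshev's inequality, this removes a vanishing fraction of them on average. Some outcome is therefore a base graph to which Lemma 9 applies. ■

Two questions remain open here. We have not determined whether an irregular graph with the same $R$ and $l$ can have a threshold below $p^*$. We have also not determined the threshold for exact recovery without the extra bins of Corollary 5.
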